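# Sample Complexity of Implementing ADI-based Balanced Truncation from Imaginary-axis Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-intrusive Alternating Direction Implicit (ADI) implementations of balanced truncation and its generalizations need transfer function samples at $q$ prescribed points in the open right half-plane. A frequency response experiment delivers samples on the imaginary axis only. We ask how many exact imaginary-axis samples can replace the right half-plane samples for a stable $m\times m$ system of unrestricted order.

No finite number of deterministically chosen frequencies is enough. With random frequencies, $\Theta(q\delta^{-2}\log(qm))$ samples are necessary and sufficient to recover the normalized ADI data, with probability $3/4$, to a small accuracy $\delta$ relative to the $\mathcal H_\infty$ norm. This holds for every choice of the points, and the lower bound allows adaptive sampling.

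For strictly positive-real and strictly bounded-real systems, $O\big(q(\delta^{-2}+\log(qm))\log(qm)\big)$ samples give the ADI Gramian approximations to relative accuracy $O(\delta)$, whatever the gain, damping, or passivity margin. The corresponding singular values are recovered to accuracy $O(\delta)$ in the hyperbolic metric. No gain-independent bound exists for LQG balanced truncation: when the left and right points coincide, the cost grows at least quadratically with the gain.

**Keywords:** ADI, Balanced truncation, Data-driven, Lower bounds, Passivity, Randomized sampling

## 1 Introduction

Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with similar input-output behavior. Balanced truncation (BT) does so using two Gramians (Moore, 1981). Its generalizations obtain these matrices from Riccati equations. They include LQG BT (LQGBT) (Jonckheere and Silverman, 1983), positive-real BT (PRBT) (Desai and Pal, 1984), and bounded-real BT (BRBT) (Opdenacker and Jonckheere, 1988).

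Quadrature-based BT needs only frequency response samples (Gosea et al., 2022), whereas its extension to PRBT and BRBT needs samples of spectral factors (Reiter et al., 2025). Zulfiqar, Song, Xiao and Sreeram (2025) avoid spectral factors by using the Riccati ADI method (Benner et al., 2018), extending earlier work on BT (Zulfiqar, 2025). Their non-intrusive ADI (NI-ADI) algorithms have a strong property: for every strictly passive system and all admissible shifts, the matrices inverted in PRBT are positive definite. However, the samples must be taken in the right half-plane.

Those authors conclude that NI-ADI cannot be run on measurable data, and they introduce different, projection-based algorithms for the imaginary axis. Later work takes the same route (Zulfiqar, 2026a,b). It observes that using imaginary-axis data as a surrogate for right half-plane data has no theoretical justification (Zulfiqar, 2026a). The Loewner framework does recover a system exactly, but from a number of samples that grows with the order (Mayo and Antoulas, 2007). To our knowledge, no order-independent bound for this substitution has been given, and no lower bound for randomized sampling.

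This paper determines how far the restriction to the right half-plane can be removed. Let $q$ be the total number of interpolation points, and let $d=qm$. Samples are exact, the order is unrestricted, and success is required with probability $3/4$.

1. For deterministic frequencies the obstruction is real. The worst-case error does not decrease to zero as samples are added (Proposition 6).
2. Random frequencies remove it. For small $\delta$, the cost is $\Theta(q\delta^{-2}\log d)$ for every set of points (Theorems 3 and 9).
3. For strictly positive-real or bounded-real systems, the guarantee can be made relative, with absolute constants, using $O(q(\delta^{-2}+\log d)\log d)$ samples (Theorems 4 and 5). This is optimal when $\delta$ is small and at most $(\log d)^{-1/2}$.
4. When the left and right points coincide, the largest singular value alone costs $\Omega(q\delta^{-2})$ samples in BT, PRBT, and BRBT. In LQGBT, a fixed small accuracy costs $\Omega(qM^2)$ samples for systems of gain at most $M$ (Theorem 10).

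The third result covers almost lossless systems, for which nearly all measured samples have negligible real part and averaging fails. Throughout, the benchmark is the output of NI-ADI with exact right half-plane data. How close that output is to intrusive balancing depends on the shifts and is not studied here.

Section 2 collects the background. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Section 5 concludes. Three longer proofs are placed in the appendices.

## 2 Preliminaries

A *system* is a real, proper, stable rational matrix $G(s)$ of size $m\times m$. Write $D=G(\infty)$, $H=G-D$, and $\operatorname{Re}X=(X+X^*)/2$. The spectral norm is $\|\cdot\|$, and the $\mathcal H_\infty$ norm is $\|\cdot\|_\infty$. A system is *strictly positive-real* if $\operatorname{Re}G(j\omega)>0$ for all $\omega\in\mathbb R\cup\{\infty\}$. It is *strictly bounded-real* if $\|G\|_\infty<1$.

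Fix distinct right points $\sigma_1,\dots,\sigma_v$ and distinct left points $\mu_1,\dots,\mu_w$ in the open right half-plane, with $v,w\ge1$. The two sets may overlap. Let $z_1,\dots,z_q$ be the concatenated list, so that $q=v+w$, and put $d=qm$. The *data* of $G$ are its values at these points, together with its derivatives at the common points.

### 2.1 Non-intrusive ADI-based Approximations (Zulfiqar et al., 2025)

The Loewner matrix $\mathbb L$ has blocks
$$\mathbb L_{ik}=-\frac{G(\sigma_k)-G(\mu_i)}{\sigma_k-\mu_i},$$
read as $-G'(\sigma_k)$ when $\sigma_k=\mu_i$. Let $\hat V$ and $\hat W$ be the rational Krylov bases at the right and left points. NI-ADI implicitly approximates the two Gramians by $\hat V\Pi_v^{-1}\hat V^*$ and $\hat W\Pi_w^{-1}\hat W^*$, where:

| Method | $(\bar\sigma_i+\sigma_k)[\Pi_v]_{ik}$ | $(\mu_i+\bar\mu_k)[\Pi_w]_{ik}$ |
|---|---|---|
| BT | $I$ | $I$ |
| LQGBT | $I+H(\sigma_i)^*H(\sigma_k)$ | $I+H(\mu_i)H(\mu_k)^*$ |
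| PRBT | $G(\sigma_i)^*+G(\sigma_k)$ | $G(\mu_i)+G(\mu_k)^*$ |
| BRBT | $I-G(\sigma_i)^*G(\sigma_k)$ | $I-G(\mu_i)G(\mu_k)^*$ |

The two matrices of the BT row are denoted by $\mathcal C_v$ and $\mathcal C_w$.

The last two rows are a condensed form of the original formulas. There, with $H_i=H(\sigma_i)$,
$$\Pi_v=T_v^{-*}Q_vT_v^{-1},\qquad T_v=\operatorname{blkdiag}(t_i),\qquad (\bar\sigma_i+\sigma_k)[Q_v]_{ik}=I-t_i^*H_i^*R^{-1}H_kt_k.$$
For PRBT, $R=D+D^T$ and $t_i=(R+H_i)^{-1}R^{1/2}$. For BRBT, $R=I-DD^T$ and $t_i=(I-D^TR^{-1}H_i)^{-1}(I-D^TD)^{-1/2}$. Multiplying out gives the entries of $\Pi_v$ in the table, and $\Pi_w$ is dual.

The *NI-ADI singular values* $s_1\ge s_2\ge\cdots$ are the singular values of $\Pi_w^{-1/2}\mathbb L\Pi_v^{-1/2}$. The square-root algorithm then builds the ROM from the data and $D$.

### 2.2 The Data Matrix (Sarason, 1967)

Put $\ell_i=\sqrt{2\operatorname{Re}z_i}$. Let $S\in\mathbb C^{q\times q}$ be lower triangular, with $S_{ii}=z_i$ and $S_{ik}=\ell_i\ell_k$ for $i>k$. Then $S+S^*=\ell\ell^T$. The *data matrix* of $G$ is
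$$G(S)=\sum_{a,b=1}^mG_{ab}(S)\otimes \mathbf e_a\mathbf e_b^T\in\mathbb C^{d\times d}.$$
Define
$$\theta(s)=\prod_{i=1}^q\frac{s-z_i}{s+\bar z_i},\qquad \mathcal K=\Big\{\frac{p(s)}{\prod_i(s+\bar z_i)}:\deg p<q\Big\},\qquad \langle f,h\rangle=\frac1{2\pi}\int_{\mathbb R}h(j\omega)^*f(j\omega)\,d\omega .$$
The next proposition is classical in substance. It shows that $G(S)$ represents the data in orthonormal coordinates. The connection between such coordinates and ADI is developed by Massoudi et al. (2017).

**Proposition 1.** *The following statements hold.*

1. *$G(S)$ is the matrix of the form $\langle Gf,h\rangle$ in a fixed orthonormal basis of $\mathcal K^m$.*
2. *There is an invertible matrix $\Gamma$, independent of $G$, such that*
$$\Gamma^*G(S)\Gamma=\begin{bmatrix}\Big[\dfrac{G(\mu_i)}{\mu_i+\bar\mu_k}\Big]_{i,k}&\mathbb L\\[3mm]0&\Big[\dfrac{G(\sigma_k)}{\bar\sigma_i+\sigma_k}\Big]_{i,k}\end{bmatrix}.\tag{1}$$

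*Proof.* The entries of $e(s)=\ell^T(sI+S^*)^{-1}$ lie in $\mathcal K$. On the imaginary axis,
$$e^*e=(S-sI)^{-1}+(S^*+sI)^{-1}=O(|s|^{-2}).$$
Closing the contour in the right half-plane gives $\frac1{2\pi}\int e^*e\otimes G\,d\omega=G(S)$. The case $G=I$ shows that the entries of $e$ are orthonormal. This proves statement 1.

Put $\xi_k=1/(\bar\mu_k+s)$, $\zeta_k=1/(\sigma_k-s)$, and $\theta_v=\prod_k(s-\sigma_k)/(s+\bar\sigma_k)$. The $q$ functions $\theta_v\xi_k$ and $\theta_v\zeta_k$ are linearly independent and lie in $\mathcal K$. Let $\Gamma$ be their coordinate matrix, tensored with $I_m$. Since $|\theta_v|=1$ on the axis, the four blocks of $\Gamma^*G(S)\Gamma$ consist of the integrals $\frac1{2\pi}\int(\cdot)\,d\omega$ of
$$\bar\xi_iG\xi_k,\qquad \bar\xi_iG\zeta_k,\qquad \bar\zeta_iG\xi_k,\qquad \bar\zeta_iG\zeta_k.$$
Taking residues in the right half-plane gives (1). ∎

Thus $G(S)$ and the data determine each other. Taking $G=I$ gives $\Gamma^*\Gamma=\operatorname{blkdiag}(\mathcal C_w,\mathcal C_v)$. With the PRBT row of the table,
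$$\mathcal M:=\begin{bmatrix}\Pi_w&\mathbb L\\ \mathbb L^*&\Pi_v\end{bmatrix}=2\,\Gamma^*\big(\operatorname{Re}G(S)\big)\Gamma.\tag{2}$$
Let $\mathcal T$ be the real vector space of all data matrices. Every $\tilde T\in\mathcal T$ defines a data set on which NI-ADI can be run. A tilde marks quantities computed from it.

### 2.3 Sampling Algorithms and Auxiliary Results

An *algorithm with $N$ samples* draws a random seed and then requests $G(j\omega_1),\dots,G(j\omega_N)$. Each frequency, and the output, is a Borel function of the seed and the earlier answers. The values $G(0)$ and $G(\infty)$ are free. The algorithm is *deterministic* if it ignores the seed.

We use two known results.

**Matrix Hoeffding inequality** (Tropp, 2012, Theorem 1.3, applied to the Hermitian dilation). If $X_1,\dots,X_K$ are independent copies of a random $n\times n$ matrix $X$ with $\|X\|\le b$, then
$$\mathbb P\Big(\Big\|\frac1K\sum_kX_k-\mathbb EX\Big\|\ge\epsilon\Big)\le2n\exp\Big(-\frac{K\epsilon^2}{32b^2}\Big).\tag{3}$$

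**Earle–Hamilton theorem** (Earle and Hamilton, 1970). Suppose a holomorphic map sends an open ball of a complex Banach space into a smaller concentric ball. Then it has a unique fixed point, and its iterates converge to that point throughout the ball.

## 3 Data-driven Simulation of the ADI-based Approximations

### 3.1 Choice of the Frequencies

Define
$$S(t)=S+\tfrac12(t-1)\ell\ell^T,\qquad Y(t)=G(S(t)).$$
For real $\tau$, the matrix $S(j\tau)$ is skew-Hermitian. Writing $S(j\tau)=U\operatorname{diag}(j\omega_1,\dots,j\omega_q)U^*$ with $U$ unitary gives
$$Y(j\tau)=(U\otimes I)\operatorname{blkdiag}\big(G(j\omega_1),\dots,G(j\omega_q)\big)(U\otimes I)^*.\tag{4}$$
A *block* is the matrix $Y(j\tau)$, where $\tau$ is drawn from the Cauchy density $1/(\pi(1+\tau^2))$. It costs $q$ imaginary-axis samples, at frequencies that do not depend on $G$.

The matrices $S(j\tau)$ are the perturbations of Clark (1972). The identity $\mathbb EY(j\tau)=G(S)$ below is a form of Aleksandrov's averaging formula (Aleksandrov, 1987). Its analogue for matrix exponentials is used by An et al. (2023).

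**Proposition 2.** *The following statements hold.*

1. *$Y$ is a proper stable rational matrix with complex coefficients, $Y(1)=G(S)$, and $\|Y\|_\infty\le\|G\|_\infty$.*
2. *If $G$ is strictly positive-real, then $\operatorname{Re}Y(t)>0$ for $\operatorname{Re}t\ge0$.*
3. *Every proper stable rational matrix $F$, with complex coefficients allowed, satisfies $\mathbb EF(j\tau)=F(1)$.*

*Proof.* Since $\operatorname{Re}S(t)=\frac12(\operatorname{Re}t)\ell\ell^T$, the spectrum of $S(t)$ lies in the closed right half-plane whenever $t$ does. Hence the rational matrix $Y$ has no poles there. By (4), it is bounded by $\|G\|_\infty$ on the axis, so it is proper. If $\operatorname{Re}G\ge cI$ on the axis, then (4) gives the same bound for $Y$. The Poisson formula extends this bound to the half-plane. Statement 3 is the Poisson formula at $t=1$. ∎

### 3.2 Data-driven Simulation of NI-ADI-BT

**Theorem 3.** *Let $\delta,\rho\in(0,1)$. Let $\hat Z$ be the average of $K=\lceil128\,\delta^{-2}\log(2d/\rho)\rceil$ independent blocks, and let $\tilde T\in\mathcal T$ minimize $\|\tilde T-\hat Z\|$. For every system $G$, the following hold with probability at least $1-\rho$.*

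1. *$\|\tilde T-G(S)\|\le\delta\|G\|_\infty$.*
2. *The BT singular values satisfy $|\tilde s_k-s_k|\le\delta\|G\|_\infty$ for all $k$.*

*Proof.* Proposition 2 and (3) give $\|\hat Z-G(S)\|\le\frac\delta2\|G\|_\infty$ with the stated probability. Since $G(S)\in\mathcal T$, the minimization at most doubles this error. By (1), $\mathcal C_w^{-1/2}\mathbb L\mathcal C_v^{-1/2}$ is a submatrix of $G(S)$ after a fixed unitary similarity. Weyl's inequality gives statement 2. ∎

**Illustrative Example.** Averaging cannot give relative accuracy uniformly over passive systems. Consider the estimation of the single value $G(1)$, for which a block is just $G(j\tau)$. Take $G(s)=\epsilon+1/(s+\epsilon)$ and let $\epsilon\to0$. Then $G(1)\to1$, whereas $G(j\tau)\to-j/\tau$ almost surely. For every fixed $K$, the real part of the average therefore tends to $0$.

The missing real part is still visible, as the scale of the Cauchy distributed imaginary parts. The next estimator extracts it.

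### 3.3 Data-driven Simulation of NI-ADI-PRBT

Let $\mathbb A=\{Z\in\mathbb C^{d\times d}:\operatorname{Re}Z>0\}$. For $Z\in\mathbb A$, define the relative norm
$$\|E\|_Z=\|(\operatorname{Re}Z)^{-1/2}E(\operatorname{Re}Z)^{-1/2}\|.$$
A batch of blocks $Y_1,\dots,Y_K$ defines the map
$$\Phi(Z)=\Big[\frac1K\sum_{k=1}^K(Y_k+Z^*)^{-1}\Big]^{-1}-Z^*.\tag{5}$$
For purely imaginary scalars $Y_k$, its fixed point is the Cauchy maximum likelihood estimate, or conformal barycenter (Douady and Earle, 1986). Okamura and Otobe (2021) obtain that scalar estimate by holomorphic iteration. To control the spectral norm in high dimension, we compose independent maps of the form (5).

Let $L$ be the smallest even integer with $2^L\ge20\sqrt d$. The estimator has four steps.

1. Draw $L$ batches of $K$ blocks and one batch of $K'$ blocks, all independent. Denote their maps by $\Phi_1,\dots,\Phi_L$ and $\Phi_{L+1}$.
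2. Iterate $\Psi=\Phi_L\circ\dots\circ\Phi_1$ from $Z=I$, reusing the same samples. Let $Z_\infty$ be the limit. If there is no limit in $\mathbb A$, set $Z_\infty=I$.
3. Set $\hat Z=\Phi_{L+1}(Z_\infty)$.
4. Return $\tilde T\in\mathcal T$ minimizing $\|\tilde T-\hat Z\|_{\hat Z}$. This is a convex problem.

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. Let $\delta,\rho\in(0,1)$, $K=\lceil c_1\log(2d/\rho)\rceil$, and $K'=\lceil c_1\delta^{-2}\log(2d/\rho)\rceil$. The estimator then uses*
$$N=q(LK+K')=O\big(q(\delta^{-2}+\log d)\log(d/\rho)\big)$$
*samples. For every strictly positive-real system $G$, the following hold with probability at least $1-\rho$.*

1. *$\|\tilde T-G(S)\|_{G(S)}\le\delta$. Consequently, $(1-\delta)\mathcal M\le\tilde{\mathcal M}\le(1+\delta)\mathcal M$.*
2. *$(1-\delta)\Pi_v\le\tilde\Pi_v\le(1+\delta)\Pi_v$, and likewise for $\Pi_w$. In particular, both matrices remain positive definite, and both implicit Gramian approximations lie between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$ times their exact-data values.*
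3. *The PRBT singular values satisfy $|\operatorname{artanh}\tilde s_k-\operatorname{artanh}s_k|\le\operatorname{artanh}\delta$ for all $k$.*

*Proof.* Write $T=G(S)$ and $\delta'=\delta/4$. Appendix A shows that $\|\hat Z-T\|_T\le\delta'$ with probability at least $1-\rho$. On this event,
$$(1-\delta')\operatorname{Re}T\le\operatorname{Re}\hat Z\le(1+\delta')\operatorname{Re}T.$$
Since $T\in\mathcal T$, it follows that
$$\|\tilde T-T\|_T\le(1+\delta')\|\tilde T-T\|_{\hat Z}\le2(1+\delta')\|T-\hat Z\|_{\hat Z}\le\frac{2(1+\delta')\delta'}{1-\delta'}\le\delta .$$
Statements 1 and 2 now follow from (2).

Put $\mathcal J=\operatorname{blkdiag}(I_{wm},-I_{vm})$. Normalize the diagonal blocks of $\mathcal M$ to identity matrices and take a singular value decomposition of the off-diagonal block. This shows that the $k$th largest eigenvalue of the definite pencil $(\mathcal M,\mathcal J\mathcal M\mathcal J)$ is $(1+s_k)/(1-s_k)$. By statement 1 and the Courant–Fischer theorem, this eigenvalue changes by a factor of at most $(1+\delta)/(1-\delta)$ in either direction. Taking logarithms gives statement 3. ∎

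Statement 3 gives relative accuracy in $1-s_k$, however close $s_k$ is to $1$.

### 3.4 Data-driven Simulation of NI-ADI-BRBT

If $G$ is strictly bounded-real, then
$$F=\begin{bmatrix}I&2G\\0&I\end{bmatrix}$$
is strictly positive-real, and each sample of $G$ gives a sample of $F$. Apply the estimator to $F$, with $2d$ in place of $d$. In step 4, minimize only over data matrices of systems having this triangular form.

**Theorem 5.** *For every strictly bounded-real system $G$, this estimator uses $O(q(\delta^{-2}+\log d)\log(d/\rho))$ samples. With probability at least $1-\rho$, statement 1 of Theorem 4 holds for $F$, and statements 2 and 3 hold for the BRBT quantities of $G$.*

*Proof.* The proof of Theorem 4 needs only that the set used in step 4 is a closed subset of $\mathcal T$ containing the true data matrix. Hence all three statements hold for $F$.

Put $\mathcal D_v=\operatorname{blkdiag}(G(\sigma_k))$ and $\mathcal D_w=\operatorname{blkdiag}(G(\mu_k))$. After a permutation, the PRBT matrices of $F$ are
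$$\Pi_v^F=2\begin{bmatrix}\mathcal C_v&\mathcal C_v\mathcal D_v\\ \mathcal D_v^*\mathcal C_v&\mathcal C_v\end{bmatrix},\quad \Pi_w^F=2\begin{bmatrix}\mathcal C_w&\mathcal D_w\mathcal C_w\\ \mathcal C_w\mathcal D_w^*&\mathcal C_w\end{bmatrix},\quad \mathbb L^F=\begin{bmatrix}0&2\mathbb L\\0&0\end{bmatrix}.$$
The BRBT matrices of $G$ are $\Pi_v=\mathcal C_v-\mathcal D_v^*\mathcal C_v\mathcal D_v$ and $\Pi_w=\mathcal C_w-\mathcal D_w\mathcal C_w\mathcal D_w^*$. Schur complements therefore give
$$[(\Pi_v^F)^{-1}]_{22}=\tfrac12\Pi_v^{-1},\qquad [(\Pi_w^F)^{-1}]_{11}=\tfrac12\Pi_w^{-1}.$$
The same identities hold for the estimated data, and they transfer statement 2. They also show that $(\Pi_w^F)^{-1}\mathbb L^F(\Pi_v^F)^{-1}(\mathbb L^F)^*$ and $\Pi_w^{-1}\mathbb L\Pi_v^{-1}\mathbb L^*$ have the same nonzero eigenvalues. This transfers statement 3. ∎

**Remark 1.** These theorems count samples. They do not bound the number of iterations in step 2, and the constants have not been optimized. The sensitivity of a truncated ROM of order $r$ also depends on the gap $s_r-s_{r+1}$. No uniform error bound or passivity guarantee is claimed for that ROM.

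## 4 Lower Bounds on the Number of Samples

Except for the statement on LQGBT, the lower bounds hold on the class
$$\mathcal G_0=\big\{G:\ G(\infty)=\tfrac12I,\ \ \|G-\tfrac12I\|_\infty\le\tfrac14\big\}.$$
Its members are positive-real, bounded-real, and minimum phase, all with fixed margins. Their order is unrestricted. By Proposition 1, they satisfy $\frac14I\le\operatorname{Re}G(S)\le\frac34I$.

### 4.1 Deterministic Frequencies

**Proposition 6.** *For every $N$, every deterministic algorithm with $N$ samples that estimates $\operatorname{Re}G(S)$ has worst-case error at least $1/8$ on $\mathcal G_0$.*

*Proof.* Run the algorithm on $G=\frac12I$, and let $\Omega$ be the set of nonzero frequencies it requests. For $\epsilon>0$, put
$$G_\epsilon(s)=\Big(\frac12+\frac14\cdot\frac1{1+\epsilon s}\cdot\frac s{s+\epsilon}\prod_{\omega\in\Omega}\frac{s^2+\omega^2}{s^2+\epsilon s+\omega^2}\Big)I .$$
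Each rational factor is stable and has modulus at most one on the axis, so $G_\epsilon\in\mathcal G_0$. The algorithm receives identical answers for $G_\epsilon$ and $G$. As $\epsilon\to0$, we have $G_\epsilon\to\frac34I$ locally uniformly in the open right half-plane. Hence $G_\epsilon(S)\to\frac34I$, while $G(S)=\frac12I$. ∎

### 4.2 Tools for Randomized Algorithms

The first tool provides $q$ functions whose moduli form a partition of unity on the axis. On average, they remain much larger than $|\theta|$ at suitable interior points. No separation of the $z_i$ is needed.

**Proposition 7.** *For every $t\ge1$, there are points $\lambda_1,\dots,\lambda_q$ in the open right half-plane and proper stable rational functions $g_1,\dots,g_q$, with complex coefficients, such that:*

1. *$|\theta(\lambda_i)|=e^{-t}$ for all $i$;*
2. *$\sum_i|g_i(j\omega)|=1$ for all $\omega$;*
3. *$\prod_i|g_i(\lambda_i)|\ge(e^5t)^{-q}$.*

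*Proof.* See Appendix B. ∎

The second tool shows that exact samples of a high-order system can be as uninformative as noisy samples. Here $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

**Proposition 8.** *Fix an algorithm with $N$ samples and a finite family of diagonal systems $f$ with $\|f\|_\infty\le\frac12$. To each $f$, attach a Borel set $\mathcal O_f$ of outputs. Assume that the output lies in $\mathcal O_f$ with probability at least $3/4$ whenever $G\in\mathcal G_0$ has the same data as $\frac12I+\frac1{10}f$. Then there are joint laws $\mathsf P_f$ of the frequencies and the output such that:*

1. *$\mathsf P_f(\mathcal O_f)\ge2/3$;*
2. *for all $f,f'$ in the family,*
$$\mathrm{KL}(\mathsf P_f\|\mathsf P_{f'})\le2\,\mathbb E_{\mathsf P_f}\sum_{l=1}^N\|f(j\omega_l)-f'(j\omega_l)\|_F^2.$$

*Proof.* See Appendix C. ∎

We now fix the constants. Choose an absolute $t\ge1$ so large that
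$$\eta=e^{-t},\qquad\kappa=\tfrac14(e^5t)^{-4}$$
satisfy $\eta\le\kappa/8$. Set $\delta_0=\kappa/180$. Every factor in statement 3 of Proposition 7 is at most one. After renumbering, there is therefore an integer $J\ge q/2$ such that
$$|g_i(\lambda_i)|\ge(e^5t)^{-2}=2\sqrt\kappa,\qquad i=1,\dots,J.\tag{6}$$

For a point $\lambda$ with $|\theta(\lambda)|=\eta$, define
$$\phi(s)=\frac{\sqrt{2\operatorname{Re}\lambda}}{s+\bar\lambda},\qquad \phi_0=\big(1-\overline{\theta(\lambda)}\,\theta\big)\phi.$$
The pole of $\phi_0$ at $-\bar\lambda$ cancels, because $\theta(-\bar\lambda)=1/\overline{\theta(\lambda)}$. Also, $\langle a\phi,\phi\rangle=a(\lambda)$ for every proper stable scalar $a$. In the norm of $\langle\cdot,\cdot\rangle$, it follows that
$$\phi_0\in\mathcal K,\qquad\|\phi\|=1,\qquad\|\phi_0\|^2=1-\eta^2,\qquad\|\phi-\phi_0\|=\eta.\tag{7}$$
Together with Proposition 1, this gives
$$\|\operatorname{Re}a(S)\|\ge|\operatorname{Re}a(\lambda)|-2\eta\qquad\text{if }\|a\|_\infty\le1.\tag{8}$$

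Finally, suppose $\mathsf P(\mathcal O)\ge2/3$ and $\mathsf P'(\mathcal O)=p\le1/3$. The binary entropy of $\mathsf P(\mathcal O)$ is at most $\log3-\frac23\log2<\frac7{12}\log3$. The data processing inequality then yields
$$\mathrm{KL}(\mathsf P\|\mathsf P')\ge\tfrac23\log\tfrac1p-\tfrac7{12}\log3\ge\tfrac1{12}\log\tfrac1p.\tag{9}$$
This change-of-measure step is standard in adaptive sampling; see Garivier et al. (2019).

### 4.3 Lower Bound for the Data

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for all interpolation points, all $m$, and all $0<\delta\le\delta_0$. Suppose that, for every $G\in\mathcal G_0$, an algorithm with $N$ samples returns a matrix within spectral distance $\delta$ of $\operatorname{Re}G(S)$ with probability at least $3/4$. Then*
$$N\ge c\,q\,\delta^{-2}\log(qm).$$

*Proof.* We first turn the $g_i$ into real functions. Fix $i\le J$, and write $g=g_i$ and $\lambda=\lambda_i$.

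If $|g(\lambda)+g(\bar\lambda)|\ge|g(\lambda)|$, put $\hat g=g$. Otherwise $|g(\lambda)-g(\bar\lambda)|\ge|g(\lambda)|$, and we put $\hat g=\frac12g\cdot(g-g(\bar\lambda))$. In both cases $|\hat g|\le|g|$ on the axis, and (6) gives
$$|\hat g(\lambda)+\hat g(\bar\lambda)|\ge\tfrac12|g(\lambda)|^2\ge2\kappa.$$
Multiply $\hat g$ by a unimodular constant so that $\hat g(\lambda)+\hat g(\bar\lambda)>0$. The real functions $a_i(s)=\frac12\big(\hat g(s)+\overline{\hat g(\bar s)}\big)$ then satisfy
$$\operatorname{Re}a_i(\lambda_i)\ge\kappa,\qquad\sum_{i\le J}|a_i(s)|\le1\quad\text{for }\operatorname{Re}s\ge0.\tag{10}$$
The second inequality holds on the axis by Proposition 7 and extends by the Poisson formula.

Put $\alpha=90\delta/\kappa\le\frac12$. For $x\in\{0,1\}^{J\times m}$, define
$$f_x=\alpha\sum_{i,\nu}x_{i\nu}\,a_i\,\mathbf e_\nu\mathbf e_\nu^T.$$
Let $\mathcal O_x$ be the closed ball of radius $\delta$ about $\operatorname{Re}(\frac12I+\frac1{10}f_x)(S)$, and let $\mathsf P_x$ be the laws of Proposition 8. For $\iota=(i,\nu)$, let $x^\iota$ be $x$ with entry $\iota$ flipped.

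By (10), $\sum_\iota\mathrm{KL}(\mathsf P_x\|\mathsf P_{x^\iota})\le2\alpha^2mN$ for every $x$. Therefore
$$\operatorname*{avg}_{x,\iota}\mathrm{KL}(\mathsf P_x\|\mathsf P_{x^\iota})\le\frac{2\alpha^2N}J.\tag{11}$$

Next we bound the overlap of the balls. By (8) and (10), $\|\operatorname{Re}a_i(S)\|\ge\kappa/4$. Likewise,
$$\|\operatorname{Re}(a_i\pm a_k)(S)\|\ge\kappa/4\qquad\text{whenever }|a_k(\lambda_i)|\le\kappa/2.$$
Since $\frac\alpha{10}\cdot\frac\kappa4>2\delta$, we obtain two facts for every $y\in\{0,1\}^{J\times m}$.

- The balls $\mathcal O_y$ and $\mathcal O_{y^\iota}$ are disjoint. Hence $\mathsf P_y(\mathcal O_{y^\iota})\le1/3$.
- The balls $\mathcal O_{y^{(i,\nu)}}$ and $\mathcal O_{y^{(k,\nu')}}$ can meet only if $\nu'=\nu$ and $|a_k(\lambda_i)|>\kappa/2$. By (10), this leaves at most $2/\kappa$ values of $k$ for each $i$.

Thus every output lies in at most $2/\kappa$ of the balls $\mathcal O_{y^\iota}$. Substituting $y=x^\iota$ gives
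$$\operatorname*{avg}_{x,\iota}\mathsf P_{x^\iota}(\mathcal O_x)=\operatorname*{avg}_{y,\iota}\mathsf P_y(\mathcal O_{y^\iota})\le\min\Big\{\frac13,\frac2{\kappa Jm}\Big\}.$$
Now (9), (11), and Jensen's inequality imply
$$\frac{2\alpha^2N}J\ge\frac1{12}\log\max\Big\{3,\frac{\kappa Jm}2\Big\}.$$
The result follows because $J\ge q/2$, $\alpha=90\delta/\kappa$, and $\kappa$ is absolute. ∎

On $\mathcal G_0$, each of Theorems 3, 4, and 5 supplies an estimate of the kind assumed in Theorem 9. So does any estimate of $\mathcal M$ with relative accuracy $\delta$. Hence, for $\rho=1/4$ and $\delta\le\delta_0$, Theorem 3 is optimal up to an absolute factor. Theorems 4 and 5 are optimal when, in addition, $\delta\le(\log d)^{-1/2}$.

### 4.4 Lower Bounds for the Largest Singular Value

**Theorem 10.** *Let $m=1$, $v=w$, and $\sigma_i=\mu_i$ for all $i$. There is an absolute constant $c>0$ for which the following hold.*

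1. *Fix one of BT, PRBT, and BRBT, and let $0<\delta\le\delta_0$. Estimating $s_1$ to within $\delta$, with probability at least $3/4$ for every $G\in\mathcal G_0$, requires $N\ge cq\delta^{-2}$.*
2. *Let $M\ge5$. Estimating the LQGBT value $s_1$ to within $\delta_0$, with probability at least $3/4$ for every system with $\|G\|_\infty\le M$, requires $N\ge cqM^2$.*

*Proof.* Apply Proposition 7, (6), and (7) to the list $\sigma_1,\dots,\sigma_v$ alone. Now $J\ge v/2=q/4$. The function $b_i=g_i\cdot(s-\lambda_i)/(s+\bar\lambda_i)$ satisfies $2(\operatorname{Re}\lambda_i)b_i'(\lambda_i)=g_i(\lambda_i)$. Choose $a_i$ to be whichever of the real functions
$$\frac{b_i(s)+\overline{b_i(\bar s)}}2,\qquad\frac{b_i(s)-\overline{b_i(\bar s)}}{2j}$$
has the derivative of larger modulus at $\lambda_i$. Then $2(\operatorname{Re}\lambda_i)|a_i'(\lambda_i)|\ge\sqrt\kappa\ge\kappa$, and $\sum_i|a_i|\le1$ on the axis.

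In the proof of Proposition 1, we now have $\zeta_k=\bar\xi_k$ on the axis. The function $\phi_0$ associated with $\lambda_i$ lies in the span of the $\xi_k$. By (7), the BT value for the data of $a_i$ satisfies
$$s_1^{\rm BT}\ge|\langle a_i\bar\phi_0,\phi_0\rangle|\ge|\langle a_i\bar\phi,\phi\rangle|-2\eta=2(\operatorname{Re}\lambda_i)|a_i'(\lambda_i)|-2\eta\ge\frac\kappa2.\tag{12}$$

Consider the family $f_0=0$ and $f_i=\alpha a_i$, with $\alpha\le\frac12$. Suppose the set of acceptable outputs for $f_0$ is disjoint from that for each $f_i$. Proposition 8 and (9) then give
$$\frac{J\log3}{12}\le\sum_{i=1}^J\mathrm{KL}(\mathsf P_{f_0}\|\mathsf P_{f_i})\le2\alpha^2N.\tag{13}$$

For statement 1, take $\alpha=90\delta/\kappa$. On $\mathcal G_0$, all three methods have $0<\Pi_v\le\frac32\mathcal C_v$ and $0<\Pi_w\le\frac32\mathcal C_w$. By (12), the data of $\frac12+\frac1{10}f_i$ give
$$s_1\ge\frac23\cdot\frac\alpha{10}\cdot\frac\kappa2=3\delta.$$
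The data for $f_0$ give $s_1=0$. Hence (13) applies.

For statement 2, take $\alpha=5/(2M)$ and run the algorithm on $4M(G-\frac12)$, where $G\in\mathcal G_0$. This system has gain at most $M$ and zero feedthrough. In the cases under consideration, its data are those of $0$ or of $a_i$. Since $\|a_i\|_\infty\le1$, Pick's theorem gives $\Pi_v\le2\mathcal C_v$ and $\Pi_w\le2\mathcal C_w$. Thus $s_1=0$ in the first case, and $s_1\ge\kappa/4>2\delta_0$ in the second. Again (13) applies. ∎

## 5 Conclusion

For systems of unrestricted order, the right half-plane data used by NI-ADI cannot be recovered uniformly from finitely many deterministic imaginary-axis samples. They can be recovered from exact samples at random frequencies, at a cost of $\Theta(q\delta^{-2}\log(qm))$ for small $\delta$ and every choice of shifts. For PRBT and BRBT of strictly passive systems, the accuracy can be made relative without any dependence on the gain or the passivity margin. For LQGBT with coinciding left and right points, dependence on the gain is unavoidable.

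We do not know whether the additional term $q\log^2(qm)$ in Theorems 4 and 5 is necessary at coarse accuracy. Measurement noise and limited frequency bands are not treated.

## Appendix A

This appendix proves that $\|\hat Z-T\|_T\le\delta/4$ with probability at least $1-\rho$, where $T=G(S)=Y(1)$.

**Self-mapping.** Fix $Z\in\mathbb A$. A matrix $X$ equals $(Y+Z^*)^{-1}$ for some $Y\in\mathbb A$ if and only if
$$\operatorname{Re}X>X^*(\operatorname{Re}Z)X.$$
This condition is convex in $X$, and all blocks lie in $\mathbb A$. Hence (5) maps $\mathbb A$ into itself. Each $\Phi_l$ is antiholomorphic and $L$ is even, so $\Psi$ is holomorphic.

**Normalization.** Let $P$ be invertible and $B$ Hermitian. Applying $Z\mapsto PZP^*+jB$ to $Z$ and to all blocks applies the same transformation to $\Phi(Z)$. This transformation preserves $\mathbb A$ and the quantity $\|\hat Z-T\|_T$. The transformed $Y$ is still proper and stable, with positive definite real part.

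We may therefore assume $T=I$ in the analysis. The starting point of the iteration then becomes an unknown element of $\mathbb A$, so we prove convergence from every starting point.

**One batch.** Let $Z$ be independent of the batch, with $\|Z-I\|\le\frac12$. The rational matrix $X(t)=(Y(t)+Z^*)^{-1}$ has norm at most $2$ in the closed right half-plane. Put $X_0=X(1)=(I+Z^*)^{-1}$. Applying statement 3 of Proposition 2 to $X$ and to $X^T\otimes X$ gives
$$\mathbb EX(j\tau)=X_0,\qquad\mathbb E\big[X(j\tau)^T\otimes X(j\tau)\big]=X_0^T\otimes X_0.$$

Let $X_k=(Y_k+Z^*)^{-1}$, and let $\hat X$ be their average. Let $0<\epsilon\le\frac15$. By (3), except with probability at most $4d^2e^{-K\epsilon^2/512}$,
$$\|\hat X-X_0\|\le\epsilon,\qquad\Big\|\frac1K\sum_kX_k^T\otimes X_k-X_0^T\otimes X_0\Big\|\le\epsilon.$$
Since $\|X_0^{-1}\|\le\frac52$, we get $\|\hat X^{-1}\|\le5$ and
$$\|\Phi(Z)-I\|=\|\hat X^{-1}-X_0^{-1}\|\le\tfrac{25}2\epsilon.\tag{14}$$

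Differentiating (5) gives
$$D\Phi(Z)[E]=\hat X^{-1}\Big(\frac1K\sum_kX_kE^*X_k-\hat XE^*\hat X\Big)\hat X^{-1}.$$
Also, $\|\hat X^T\otimes\hat X-X_0^T\otimes X_0\|\le4\epsilon$. Vectorization therefore yields
$$\|D\Phi(Z)[E]\|_F\le125\,\epsilon\,\|E\|_F.\tag{15}$$

**One sweep.** Take $\epsilon=1/250$. Define $Z_0=I$ and $Z_l=\Phi_l(Z_{l-1})$. The point $Z_{l-1}$ is independent of batch $l$, so (14) and (15) apply successively. For sufficiently large $c_1$, their total failure probability is at most $4Ld^2e^{-K\epsilon^2/512}\le\rho/2$. Outside this event, the chain rule gives
$$\|\Psi(I)-I\|\le\frac1{20},\qquad\|D\Psi(I)[E]\|\le2^{-L}\sqrt d\,\|E\|\le\frac1{20}\|E\|.\tag{16}$$

**Global convergence.** The Cayley transform $Z\mapsto I-2(Z+I)^{-1}$ maps $\mathbb A$ biholomorphically onto the open unit ball. It conjugates $\Psi$ to a holomorphic self-map $\psi$ of that ball. By (16),
$$\|\psi(0)\|\le\tfrac1{39},\qquad\|D\psi(0)\|\le4\big(\tfrac{20}{39}\big)^2\tfrac1{20}<\tfrac1{10}.$$
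Cauchy's estimates bound the homogeneous term of degree $k$ in $\psi(W)$ by $\|W\|^k$. For $\|W\|\le\frac18$, it follows that
$$\|\psi(W)\|\le\frac1{39}+\frac1{80}+\sum_{k\ge2}8^{-k}<\frac1{16}.$$
By the Earle–Hamilton theorem, the iterates converge on $\{\|W\|<\frac18\}$ to a single point $W_\infty$. They are uniformly bounded on the whole unit ball. By Vitali's theorem, they converge to $W_\infty$ there as well. Consequently $Z_\infty$ exists from every starting point, and
$$\|Z_\infty-I\|=\|2W_\infty(I-W_\infty)^{-1}\|\le\tfrac27.$$

**Last batch.** The point $Z_\infty$ is independent of the last batch. Apply (14) with $\epsilon=\delta/50$ and $K'$ blocks. This gives $\|\hat Z-I\|\le\delta/4$, with failure probability at most $\rho/2$ for sufficiently large $c_1$. ∎

## Appendix B

This appendix proves Proposition 7. A Möbius transformation moves the problem to the unit disc, where $\theta$ is a Blaschke product of degree $q$.

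**Construction.** On the unit circle, $|\theta'|$ is a sum of Poisson kernels. By the Fejér–Riesz theorem, there is a rational function $h$, with no zeros or poles in the closed disc, such that $|h|=|\theta'|$ on the circle. Then $b=\theta'/h$ is a Blaschke product. Its zeros $c_1,\dots,c_{q-1}$ are the critical points of $\theta$ in the disc. Define
$$u(z)=\frac{(1-|z|^2)\,|h(z)|}{1-|\theta(z)|^2}.$$
This quotient also appears in the reverse Schwarz–Pick inequality of Dyakonov (2013). Here we need an upper bound for it on average.

For $|a|<1$, let $\lambda_1,\dots,\lambda_q$ be the zeros of $B_a=(\theta-a)/(1-\bar a\theta)$, counted with multiplicity. Set
$$g_i(z)=\frac{1-|\lambda_i|^2}{(1-\bar\lambda_iz)^2}\cdot\frac{(1-\bar a\theta(z))^2}{(1-|a|^2)\,h(z)}.$$
On the circle,
$$\sum_i\frac{1-|\lambda_i|^2}{|1-\bar\lambda_iz|^2}=|B_a'|=\frac{(1-|a|^2)|\theta'|}{|1-\bar a\theta|^2},$$
so $\sum_i|g_i|=1$ there. Moreover, $|g_i(\lambda_i)|=1/u(\lambda_i)$.

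Let $\mathcal E(t)$ be the mean of $\sum_i\log u(\lambda_i)$ over the circle $|a|=e^{-t}$. It suffices to prove
$$\mathcal E(t)\le q(5+\log t),\tag{17}$$
since some $a$ on that circle then gives all three statements.

**The case $t=1$.** By Jensen's formula, the mean of $\log(1/|B_a(z)|)$ over $|a|=e^{-t}$ is
$$p_t(z)=\min\{t,\ \log(1/|\theta(z)|)\}.$$
The Schwarz–Pick lemma gives $u\le1/|b|$. Symmetry of the pseudohyperbolic distance gives $\prod_i|b(\lambda_i)|=\prod_k|B_a(c_k)|$. Therefore
$$\mathcal E(1)\le\sum_kp_1(c_k)\le q.$$

**The case $t>1$.** As a distribution, $-\frac1{2\pi}\Delta p_t$ is the mean over $|a|=e^{-t}$ of the counting measure of the $\lambda_i$. The function $p_t-p_1$ is nonnegative and compactly supported in the disc. The function $\log u$ is smooth there, with
$$-\Delta\log u=\frac4{(1-|z|^2)^2}-\frac{4|\theta'|^2}{(1-|\theta|^2)^2}\le\frac4{(1-|z|^2)^2}.$$
Put $\chi=\min\{p_t,\sqrt{p_t}\}$. This function is Lipschitz, vanishes on the circle, and satisfies $p_t-p_1\le\chi^2$. Thus
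$$\mathcal E(t)-\mathcal E(1)=\frac1{2\pi}\int(p_t-p_1)(-\Delta\log u)\,dA\le\frac2\pi\int\frac{\chi^2\,dA}{(1-|z|^2)^2}\le\frac2\pi\int|\nabla\chi|^2\,dA.$$
The last step is Hardy's inequality in the disc, which holds with constant one for functions vanishing on the circle.

The function $\chi$ depends only on $|\theta|$, and $\theta$ covers the disc $q$ times. Conformal invariance of the Dirichlet integral gives
$$\int|\nabla\chi|^2\,dA=2\pi q\int_0^t\Big(\frac d{dx}\min\{x,\sqrt x\}\Big)^2dx=2\pi q\Big(1+\frac14\log t\Big).$$
Hence $\mathcal E(t)\le q+4q+q\log t$, which is (17). ∎

## Appendix C

This appendix proves Proposition 8. Since $G(-j\omega)=\overline{G(j\omega)}$ and $G(0)$ is free, we may assume that the algorithm requests exactly $N$ distinct positive frequencies. A redundant request can be replaced by a new one whose answer is ignored.

We give the construction for $m=1$. For general $m$, use independent copies in the diagonal entries. Densities then multiply and divergences add.

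**Random systems.** Choose a real stable all-pass function $\beta$ with $\beta(0)=\beta(\infty)=1$, such that $\beta/\theta$ and all the functions $\beta(s)f(-s)$ are stable. The square of a suitable real Blaschke product has these properties. Define
$$\gamma(s)=\frac{\beta(s)\,s\,p(s)}{(s+1)^{2N+1}},$$
where $p$ is a polynomial of degree less than $2N$ with independent centered real Gaussian coefficients. Choose their variance positive but so small that, with probability at least $11/12$, all $m$ copies satisfy $\|\gamma\|_\infty\le1/20$.

For distinct positive frequencies $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$, the map $p\mapsto(p(j\omega_l))_l$ is a real-linear bijection onto $\mathbb C^N$. Hence $(\gamma(j\omega_l))_l$ has a bounded continuous density, denoted by $\varrho_{\boldsymbol\omega}$.

Let $\tau_1,\tau_2,\dots$ be uniform on $[1,2]$ and independent of each other and of $\gamma$. For $n\ge1$, put
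$$A_n(s)=\prod_{k=1}^{2n}\frac{s-\tau_k}{s+\tau_k},\qquad U_n(s)=\frac{f(s)+\beta(s)^2A_n(s)}{1+f(-s)\beta(s)^2A_n(s)},$$
$$G_n(s)=\frac12+\frac1{10}\Big(U_n(s)-\frac{s\,\beta(s)}{s+n}\Big)+\gamma(s).$$
The denominator of $U_n$ is $1$ plus a stable function of norm at most $\frac12$, so $U_n$ is stable. It has modulus one on the axis, and $U_n(0)=U_n(\infty)=1$. Furthermore,
$$U_n-f=\beta\cdot\frac{A_n\big(\beta-f(s)\,\beta f(-s)\big)}{1+f(-s)\beta^2A_n},$$
where the second factor is stable. Thus $G_n$ has exactly the data of $\frac12+\frac1{10}f$.

The free values $G_n(0)=\frac35$ and $G_n(\infty)=\frac12$ do not depend on $f$. With probability at least $11/12$, we have $G_n\in\mathcal G_0$. Therefore, for every $n$,
$$\mathbb P(\text{the output on }G_n\text{ lies in }\mathcal O_f)\ge\tfrac34-\tfrac1{12}=\tfrac23.\tag{18}$$

**The limiting experiment.** Let $\varepsilon_1,\dots,\varepsilon_N$ be uniform on the unit circle and independent of each other and of $\gamma$. Run the algorithm with the same free values, answering request $l$ by
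$$y_l=\frac12+\frac1{10}\cdot\frac{f(j\omega_l)+\varepsilon_l}{1+\overline{f(j\omega_l)}\,\varepsilon_l}+\gamma(j\omega_l).\tag{19}$$
Let $\mathsf P_f$ be the resulting law. We show that the experiment with $G_n$ converges to this one in total variation.

First fix $\boldsymbol\omega$ and a nonzero integer vector $(k_1,\dots,k_N)$. The function
$$\tau\longmapsto\prod_l\Big(\frac{j\omega_l-\tau}{j\omega_l+\tau}\Big)^{k_l}$$
is rational and unimodular for real $\tau$. It is nonconstant, because the points $\pm j\omega_l$ are distinct. Its mean over $[1,2]$ therefore has modulus less than one. The corresponding Fourier coefficient of the law of $(A_n(j\omega_l))_l$ is the $2n$th power of this mean and tends to zero.

Hence $(A_n(j\omega_l))_l$ converges in law to the uniform distribution on the torus. Since also $j\omega_l/(j\omega_l+n)\to0$, the vector
$$\mathbf u_n(\boldsymbol\omega)=\big((G_n-\gamma)(j\omega_l)\big)_l$$
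converges in law to the vector $\mathbf u(\boldsymbol\omega)$ formed by the first two terms of (19).

Now fix the seed. An answer sequence $y\in\mathbb C^N$ determines the requested frequencies $\boldsymbol\omega(y)$. Conditionally on $A_n$, each answer observes a linear function of the Gaussian coefficients of $p$, selected using only earlier answers. By induction, the conditional law of these coefficients is the same as if those frequencies had been fixed in advance. Multiplying the successive conditional densities and averaging over $A_n$ shows that the answers have density
$$y\longmapsto\mathbb E\,\varrho_{\boldsymbol\omega(y)}\big(y-\mathbf u_n(\boldsymbol\omega(y))\big).$$
Conditioning on the $\varepsilon_l$ gives the same formula for (19), with $\mathbf u$ in place of $\mathbf u_n$.

For each fixed $y$, the function $\varrho_{\boldsymbol\omega(y)}$ is bounded and continuous. The densities therefore converge pointwise. Scheffé's lemma gives convergence in total variation for each seed, and dominated convergence allows averaging over the seed. Statement 1 follows from (18).

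**Divergence.** For $|a|<1$, the variable $(a+\varepsilon_l)/(1+\bar a\varepsilon_l)$ has the Poisson density $P_a(z)=(1-|a|^2)/|1-\bar az|^2$ on the circle. With this formula, $\log(P_a/P_b)$ is harmonic in the disc, so its mean under $P_a$ is its value at $a$. For $|a|,|b|\le\frac12$, this gives
$$\mathrm{KL}(P_a\|P_b)=\log\Big(1+\frac{|a-b|^2}{(1-|a|^2)(1-|b|^2)}\Big)\le2|a-b|^2.$$
The seed and $\gamma$ have the same law for every $f$. Condition on them and apply the chain rule for divergence to the answers (19). The data processing inequality then gives statement 2. ∎

## References

Aleksandrov, A.B.: Multiplicity of boundary values of inner functions. *Izv. Akad. Nauk Armyan. SSR Ser. Mat.* 22 (1987)

An, D., Liu, J.-P., Lin, L.: Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. arXiv:2303.01029 (2023)

Benner, P., Bujanović, Z., Kürschner, P., Saak, J.: RADI: A low-rank ADI-type algorithm for large scale algebraic Riccati equations. *Numerische Mathematik* 138, 301–330 (2018)

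Clark, D.N.: One dimensional perturbations of restricted shifts. *Journal d'Analyse Mathématique* 25 (1972)

Desai, U., Pal, D.: A transformation approach to stochastic model reduction. *IEEE Transactions on Automatic Control* 29, 1097–1100 (1984)

Douady, A., Earle, C.J.: Conformally natural extension of homeomorphisms of the circle. *Acta Mathematica* 157 (1986)

Dyakonov, K.M.: A reverse Schwarz–Pick inequality. *Computational Methods and Function Theory* 13 (2013)

Earle, C.J., Hamilton, R.S.: A fixed point theorem for holomorphic mappings. In: *Global Analysis*, Proceedings of Symposia in Pure Mathematics 16. AMS (1970)

Garivier, A., Ménard, P., Stoltz, G.: Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research* 44 (2019)

Gosea, I.V., Gugercin, S., Beattie, C.: Data-driven balancing of linear dynamical systems. *SIAM Journal on Scientific Computing* 44 (2022)

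Jonckheere, E., Silverman, L.: A new set of invariants for linear systems: Application to reduced order compensator design. *IEEE Transactions on Automatic Control* 28, 953–964 (1983)

Massoudi, A., Opmeer, M.R., Reis, T.: The ADI method for bounded real and positive real Lur'e equations. *Numerische Mathematik* 135 (2017)

Mayo, A., Antoulas, A.C.: A framework for the solution of the generalized realization problem. *Linear Algebra and its Applications* 425, 634–662 (2007)

Moore, B.: Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Transactions on Automatic Control* 26, 17–32 (1981)

Okamura, K., Otobe, Y.: Characterizations of the maximum likelihood estimator of the Cauchy distribution. arXiv:2104.06130 (2021)

Opdenacker, P.C., Jonckheere, E.A.: A contraction mapping preserving balanced reduction scheme and its infinity norm error bounds. *IEEE Transactions on Circuits and Systems* 35, 184–189 (1988)

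Reiter, S., Gosea, I.V., Gugercin, S.: Generalizations of data-driven balancing: What to sample for different balancing-based reduced models. *Automatica* 182, 112518 (2025)

Sarason, D.: Generalized interpolation in $H^\infty$. *Transactions of the American Mathematical Society* 127 (1967)

Tropp, J.A.: User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12 (2012)

Zulfiqar, U.: Compression and distillation of data quadruplets in non-intrusive reduced-order modeling. arXiv:2501.16683 (2025)

Zulfiqar, U.: From data $H(j\omega_i)$ to balanced truncation family: A projection-based non-intrusive approach. arXiv:2602.12697 (2026a)

Zulfiqar, U.: A new low-rank Cholesky-factor ADI algorithm allowing shifts anywhere in the complex plane with applications to data-driven model reduction. arXiv:2607.21969 (2026b)

Zulfiqar, U., Song, Q.-Y., Xiao, Z.-H., Sreeram, V.: Data-driven implementations of various generalizations of balanced truncation. arXiv:2506.23204 (2025)
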